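# Sharp Exact Penalty Thresholds for Clustering by the Orthogonal NMF Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal non-negative matrix factorization (ONMF) clusters data by allowing at most one non-zero coefficient per sample. Wang, Chang, Cui and Pang replaced this combinatorial constraint by a non-convex penalty (NCP). Their main theorem states that, for a non-smooth penalty, bounded directional stationary points are feasible once the penalty parameter is large enough. In this paper, we determine how large it must be. For all positive regularization weights, we find the optimal worst-case threshold of both the non-smooth and the smooth NCP method, and we construct data sets that attain these thresholds in the limit. Above its threshold, the non-smooth problem has exactly the stationary points and local minimizers of the clustering problem. We also show that the penalty $\|\cdot\|_p^v-\|\cdot\|_q^v$ is exact at stationary points if and only if $p=1$ and $v\le1$. Finally, we prove that the non-smooth algorithm produces exactly feasible iterates after an explicit number of steps, without solving any subproblem to stationarity.

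## I. Introduction

Clustering divides a set of samples into groups of similar ones, and K-means is its most common model. For non-negative data, ONMF is an alternative in which each sample is approximated by a multiple of one centroid [2], [3]. It factors the data as $X\approx WH$, where $H$ is non-negative and has orthogonal rows. Each column of $H$ then has at most one non-zero entry, whose position is the cluster label.

This constraint makes the model hard to solve. Wang, Chang, Cui and Pang [1] expressed it as the equality of two norms and penalized their difference. They studied a smooth version (SNCP) and a non-smooth version (NSNCP). In both, the penalty parameter $\rho$ is raised gradually so that the labels are not fixed too early. It is therefore natural to ask at which value of $\rho$ the penalty becomes exact.

### A. Related Works

Theorem 3 of [1] shows that d-stationary points of NSNCP are feasible for large $\rho$, provided that they remain bounded. Theorem 1 of [1] is the counterpart for local minimizers of SNCP. The threshold in its proof depends on the minimizer itself.

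The non-smooth penalty is a trimmed $\ell_1$ norm, whose exactness was studied in [4]–[6]. The closest work is that of Yagishita and Gotoh [7]. They develop a general theory of exactness at d-stationary points and derive an exact penalty parameter for the NSNCP problem itself [7, Example 11 and Theorem 7]. We therefore do not claim the existence of a computable threshold for NSNCP as new. These results are sufficient conditions, and we know of no matching lower bound for ONMF.

For a fixed dictionary, the $\ell_1-\ell_2$ penalty and the sparsity of its stationary points were studied in [8], [9]. Excluding non-sparse local minimizers by negative curvature is used in [1] and in the theory of quadratic envelopes [10]. Another line of work treats the compact set of non-negative orthonormal matrices, by exact penalties and error bounds [11], [12] or by feasible methods [13]. There, compactness controls the variables. In the present model, the size of the centroids depends on $\rho$, and the threshold is governed by this dependence.

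### B. Contributions

Our main result, Theorem 1, replaces the unspecified threshold of [1, Theorem 3] by one that is optimal in the worst case for every pair of positive regularization weights. It also turns the one-way conclusion into an equivalence. Theorem 2 gives the optimal threshold for blockwise local minimizers of SNCP. Both upper bounds rest on one inequality, which compares the residual explained by a centroid with its correlation with the data.

Theorem 3 identifies all exponents for which the penalty is exact at stationary points. It also shows that, on most positive data sets, SNCP has infeasible stationary points for all large $\rho$. Theorem 4 bounds the number of algorithmic steps needed for exact feasibility.

**Synopsis:** Section II presents the model. Section III states the exactness results, and Section IV treats the algorithm. Section V concludes. The longer proofs are in the appendices.

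**Notation:** The columns of $X,W,H$ are $x_j,w_k,h_j$, and the entries of $H$ are $h_{kj}$. We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_2$ for the spectral norm, $e_k$ for a coordinate vector, and $(\cdot)^+$ for the entrywise positive part. Matrix inequalities are entrywise.

## II. Data Clustering and ONMF Model

### A. Clustering Formulation and Its Penalization

Let $X\in\mathbb R_+^{M\times N}$ be non-zero and let $K\ge2$. For $W\in\mathbb R^{M\times K}$ and $H\in\mathbb R^{K\times N}$, put
$$F(W,H)=\|X-WH\|_F^2+\frac{\mu_w}2\|W\|_F^2+\frac{\mu_h}2\|H\|_F^2 .$$
The clustering problem of [1] is
$$\min_{W,H\ge0}F(W,H)\quad\text{s.t. each }h_j\text{ has at most one non-zero entry.}\tag{1}$$
For $1\le p<q\le\infty$ and $v,\rho>0$, its penalized form is
$$\min_{W,H\ge0}F(W,H)+\rho\,\Phi(H),\qquad \Phi(H)=\sum_j\phi(h_j),\quad\phi(h)=\frac{\|h\|_p^v-\|h\|_q^v}{v}.\tag{2}$$
NSNCP is the case $(p,q,v)=(1,\infty,1)$, and SNCP is the case $(1,2,2)$. *Feasible* always means feasible for (1). A column with at least two positive entries is called *mixed*.

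We assume $\mu_w>0$ and $\mu_h\ge0$. Remark 2 covers $\mu_w=0$. The thresholds are expressed through
$$\sigma=\|X\|_2,\qquad \xi=\max_j\|x_j\|,\qquad \lambda=\tfrac12\sqrt{\mu_w\mu_h},\qquad\theta=\lambda/\sigma .$$

### B. Stationary Points

**Definition 1.** A feasible point is *B-stationary* for (1) if the derivative of $F$ is non-negative along every tangent direction of the feasible set. A point is *d-stationary* for (2) if the directional derivative of the objective is non-negative, possibly $+\infty$, along every direction that locally preserves $W,H\ge0$. A d-stationary point is a *blockwise local minimizer* if, in addition, $H$ is a local minimizer of (2) with $W$ fixed.

The feasible set is a finite union of polyhedral cones, on which $\Phi$ vanishes. Hence a feasible d-stationary point of (2) is B-stationary for (1).

The next proposition is proved in Appendix A. It builds on the link between ONMF and dominant singular vectors observed in [3].

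**Proposition 1.** *Let $(W,H)$ be B-stationary for (1). For each non-zero row $k$ of $H$, let $X_k$ consist of the samples with $h_{kj}>0$, and let $\sigma_k=\|X_k\|_2$. Then*
$$\|w_k\|^2=\frac{2\lambda(\sigma_k-\lambda)}{\mu_w},\qquad F(W,H)=\|X\|_F^2-\sum_k(\sigma_k-\lambda)^2,$$
*where the sum runs over the non-zero rows. Zero rows have $w_k=0$. If $H$ has no zero column, then $(W,H)$ is a local minimizer of (1).*

## III. Exactness of the Non-Convex Penalty Method

### A. Non-smooth NCP Method

Define
$$\psi_\theta(t)=\frac{\sqrt t\,\big((1-t)^2-\theta^2\big)}{\sqrt{1-t+4\theta^2t}},\qquad
\kappa(\theta)=\max\Big\{\sqrt{\theta(1-\theta)^+},\ \max_{0\le t<1}\psi_\theta(t)\Big\},$$
and
$$\rho_{\rm ns}(X)=\sqrt{8/\mu_w}\;\kappa(\theta)\,\sigma\xi .\tag{3}$$

**Theorem 1.** *Consider NSNCP.*

*(a) If $\rho>\rho_{\rm ns}(X)$, then every d-stationary point of (2) is feasible.*

*(b) For such $\rho$, the d-stationary points of (2) are exactly the B-stationary points of (1), and the two problems have the same local minimizers. In particular, every d-stationary point with no zero column in $H$ is a local minimizer of both.*

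*(c) The factor $\kappa(\theta)$ is optimal for every $\theta\in(0,1)$. That is, given $\mu_w,\mu_h>0$ and $\sigma>\lambda$, there are instances $(X_n,K_n,\rho_n)$ with an infeasible d-stationary point such that*
$$\|X_n\|_2\to\sigma,\qquad \rho_n/\rho_{\rm ns}(X_n)\to1 .$$
*If $\theta\ge1/8$, one can take $K_n=2$.*

Parts (a) and (b) are proved in Appendix B, and part (c) in Appendix D.

To interpret $\kappa$, note that $\psi_\theta(t)\le\sqrt{t(1-t)^3}\le3\sqrt3/16$, and that $\psi_\theta(t)>0$ exactly when $0<t<1-\theta$. It follows that
$$\kappa(0)=\frac{3\sqrt3}{16},\qquad\kappa(\theta)=\sqrt{\theta(1-\theta)}\ \text{ for }\tfrac18\le\theta\le1,\qquad \kappa(\theta)=0\ \text{ for }\theta\ge1 .$$
The two terms in $\kappa$ describe different obstructions. The first comes from a single ambiguous sample between two clusters. The second, which dominates under weak regularization, comes from a centroid that many samples use although none is assigned to it.

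The maximum of $\kappa$ is $\kappa(1/2)=1/2$. Thus the best constant that is valid for all $\mu_h$ gives the threshold
$$\bar\rho=\sqrt{2/\mu_w}\;\sigma\xi .\tag{4}$$

**Remark 1** (Sample-dependent weights). Suppose that sample $j$ has its own penalty parameter $\rho_j$. The proof of (a) then gives feasibility whenever $\rho_j>\sqrt{8/\mu_w}\,\kappa(\theta)\,\sigma\|x_j\|$ for all $j$.

### B. Smooth NCP Method

Define $\rho_{\rm s}(\sigma)=4\sigma^2\chi(\theta)/\mu_w$, where
$$\chi(\theta)=\begin{cases}
\max\Big\{\sqrt{\theta\big(\theta^2+\tfrac14\big)},\ \dfrac{1+\sqrt{1+16\theta^2}}8\Big\},&0\le\theta<\tfrac12,\\[2mm]
\theta,&\tfrac12\le\theta<1,\\
0,&\theta\ge1.\end{cases}\tag{5}$$

**Theorem 2.** *Consider SNCP.*

*(a) If $\rho>\rho_{\rm s}(\sigma)$, then every blockwise local minimizer of (2) is feasible and B-stationary for (1). In particular, every local minimizer of (2) is a local minimizer of (1).*

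*(b) Let $\mu_w,\mu_h>0$, $\sigma>\lambda$ and $0<\rho<\rho_{\rm s}(\sigma)$. There are instances $(X_n,K_n)$ with $\|X_n\|_2\to\sigma$ that have an infeasible blockwise local minimizer. If $\theta\ge1/2$, it can be taken to be a strict local minimizer.*

The two parts are proved in Appendices C and D. The threshold depends on the data only through $\|X\|_2$. It is independent of $K$ and of the point considered.

### C. Choice of $p$, $q$ and $v$

Remark 1 of [1] singles out $(1,\infty,1)$ as the choice for which its exactness argument works. The next theorem settles the whole family. Call $(p,q,v)$ *exact* if, for every $X$ and $K$, all d-stationary points of (2) are feasible when $\rho$ is sufficiently large.

**Theorem 3.** *Let $\mu_w,\mu_h>0$. The triple $(p,q,v)$ is exact if and only if $p=1$ and $v\le1$. More precisely:*

*(a) If $p=1$ and $v\le1$, then every d-stationary point is feasible when*
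$$\rho>\frac{\bar\rho\,\big(\xi\sqrt{K/(2\mu_h)}\big)^{1-v}}{1-2^{-v(1-1/q)}} .$$

*(b) If $p>1$, there is a $2\times2$ data matrix for which, with $K=2$, all global minimizers of (2) are infeasible for every $\rho$.*

*(c) Let $p=1$, $v>1$ and $q<\infty$. Suppose that $X=[X_1,X_2,x]$ has positive entries, where $x$ is one sample and $\|X_1\|_2,\|X_2\|_2>\lambda$. Then (2) has an infeasible d-stationary point for every sufficiently large $\rho$. As $\rho\to\infty$, these points converge to a non-zero point that is not B-stationary. For $q=\infty$, the same holds for some such $X$.*

The proof is in Appendix E. Part (c) shows that Theorem 2 cannot be extended to all stationary points. It also shows that the non-zero limit assumed in [1, Theorem 2] must be read column by column, as it is in the proof given there.

**Remark 2** (The case $\mu_w=0$). The derivative of the objective of (2) along $(W,-H)$ is then $-\mu_h\|H\|_F^2-\rho v\Phi(H)$. Hence every d-stationary point is feasible for every $\rho>0$, and it has $H=0$ if $\mu_h>0$.

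## IV. Obtaining a Feasible Point in Finitely Many Steps

The results above concern stationary points, which an algorithm generally reaches only in the limit. We now show that feasibility is reached earlier.

Consider the proximal alternating linearized minimization (PALM) method [14] for NSNCP, in the form of [1, Algorithm 3]. We allow the penalty parameter to change at every step:
$$\begin{aligned}
B^n&=H^n-t_n^{-1}\big(\nabla_HF(W^n,H^n)+\rho_n\mathbf 1\mathbf 1^\top\big),\\
H^{n+1}&=\big(B^n+t_n^{-1}\rho_nZ^n\big)^+,\\
W^{n+1}&=\big(W^n-c_n^{-1}\nabla_WF(W^n,H^{n+1})\big)^+ .
\end{aligned}\tag{6}$$
Here $Z^n$ is a zero-one matrix that marks one largest entry in each column of $B^n$. Let $\delta_n$ be the maximum, over the columns of $H^n$, of the second largest entry. Thus $H^n$ is feasible exactly when $\delta_n=0$.

**Theorem 4.** *Let $\rho_n>0$ be non-decreasing, $t_n>0$, and $c_n\ge\mu_w+2\|H^{n+1}\|_2^2$. Let $W^0,H^0\ge0$ with $\|w_k^0\|\le\sigma/\sqrt{2\mu_w}$ for all $k$. Then $H^n$ is feasible for every $n$ such that*
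$$\sum_{i<n}\frac{\rho_i-\bar\rho}{t_i}\ge\delta_0 .\tag{7}$$

**Proof:** We first show that the bound on the centroids persists. Let $h$ be row $k$ of $H^{n+1}$, written as a column, and let $\alpha=(\mu_w+2\|h\|^2)/c_n\le1$. The other centroids contribute non-negative terms to the gradient, so
$$0\le w_k^{n+1}\le(1-\alpha)w_k^n+\alpha\,\frac{2Xh}{\mu_w+2\|h\|^2}.$$
The last fraction has norm at most $\sigma/\sqrt{2\mu_w}$, and the bound follows by induction.

Consequently, every entry of $-\nabla_HF(W^n,H^n)$ is at most $2\xi\sigma/\sqrt{2\mu_w}=\bar\rho$. With $\epsilon_n=(\rho_n-\bar\rho)/t_n$, we get $B^n\le H^n-\epsilon_n\mathbf 1\mathbf 1^\top$. In each column, the second largest entry of $H^{n+1}$ is the positive part of the second largest entry of $B^n$. Hence $\delta_{n+1}\le(\delta_n-\epsilon_n)^+$, and
$$\delta_n\le\max\Big\{\delta_0-\sum_{i<n}\epsilon_i,\ \max_{1\le m\le n}\Big(-\sum_{m\le i<n}\epsilon_i\Big)\Big\}.$$
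The negative $\epsilon_i$ precede the non-negative ones. So (7) makes every tail sum non-negative, and $\delta_n=0$. ∎

The condition on $W^0$ can be met by rescaling the factors without changing $W^0H^0$. For a constant step parameter $t$ and a constant $\rho>\bar\rho$, all iterates with $n\ge t\delta_0/(\rho-\bar\rho)$ are feasible. For $\rho_n=\gamma^n\rho_0$ with fixed $\gamma>1$, one step per value of the parameter suffices, and all iterates are feasible after $O\big(\log(2+(\bar\rho+t\delta_0)/\rho_0)\big)$ steps.

## V. Conclusion

We have determined the worst-case exact penalty thresholds of the two NCP methods, identified the exact members of the penalty family, and bounded the number of PALM steps needed for feasibility.

Some questions remain. The examples for Theorem 1(c) have many samples, so that $\xi/\sigma\to0$. For small $\theta$, the examples for both thresholds also have many clusters. Smaller thresholds may therefore hold in fixed dimensions. For $\theta<1/2$, we have proved (5) optimal for blockwise local minimizers, but not for joint local minimizers. Finally, exactness gives no guarantee on the quality of the labels, which would require assumptions on the data.

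## Appendix A: Normalization and Proof of Proposition 1

Replace $X,W,H$ by $X/\sigma$, $\sqrt{\mu_w/2}\,W/\sigma$ and $\sqrt{2/\mu_w}\,H$, and divide the objective by $\sigma^2$. Problem (2) becomes
$$\min_{W,H\ge0}\|X-WH\|_F^2+\|W\|_F^2+\theta^2\|H\|_F^2+2\beta\Phi(H),\qquad\beta=\frac{\rho(\mu_w/2)^{v/2}}{2\sigma^2}.\tag{8}$$
Unless stated otherwise, the appendices use these variables, and $F$, $\xi$, $\sigma_k$ refer to the scaled problem. The hypotheses of Theorems 1(a) and 2(a) become $\beta>\kappa(\theta)\xi$ and $\beta>\chi(\theta)$, with $\|X\|_2=1$. When constructing examples, we instead fix the scaling constant $\sigma$, and hence $\theta$, and then choose $X$ in (8).

Let $R=X-WH$, with columns $r_j$. Put $a_k=\|w_k\|$ and $J_k=\{j:h_{kj}>0\}$. Stationarity in $W$ reads
$$W=(RH^\top)^+ .\tag{9}$$
It implies $a_k^2=\sum_{j\in J_k}h_{kj}w_k^\top r_j$. By non-negativity,
$$w_k^\top x_j\ge w_k^\top r_j+a_k^2h_{kj}.\tag{10}$$
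If $\|X\|_2=1$, then $\|X^\top w_k\|^2\le a_k^2$, which gives the key inequality
$$\sum_{j\in J_k}\big[h_{kj}\,w_k^\top r_j-(w_k^\top x_j)^2\big]\ge0 .\tag{11}$$
In that case, with $b$ the norm of row $k$ of $H$, (10) also gives
$$a_k^2\le a_kb-a_k^2b^2\le\tfrac14 .\tag{12}$$

**Proof of Proposition 1.** A feasible point is B-stationary exactly when (9) holds, $w_k^\top r_j=\theta^2h_{kj}$ for $j\in J_k$, and $W^\top x_j=0$ for every zero column $h_j$. By (9), a zero row has $w_k=0$.

For a non-zero row, let $h$ collect its positive entries, and put $w=w_k$, $a=\|w\|$, $b=\|h\|$. Since $X_kh\ge0$, the conditions become
$$X_kh=(1+b^2)w,\qquad X_k^\top w=(a^2+\theta^2)h.\tag{13}$$
Computing $w^\top X_kh$ in two ways gives $a=\theta b$. Moreover, $h$ is a positive eigenvector of the non-negative matrix $X_k^\top X_k$, so its eigenvalue is the spectral radius. Hence $\sigma_k=\theta(1+b^2)$, and therefore
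$$a^2=\theta(\sigma_k-\theta),\qquad ab=\sigma_k-\theta,\qquad w^\top X_kh=\sigma_kab .$$

For arbitrary vectors $w,h$ with norms $a,b$,
$$\|X_k-wh^\top\|_F^2+a^2+\theta^2b^2\ge\|X_k\|_F^2-2(\sigma_k-\theta)ab+a^2b^2\ge\|X_k\|_F^2-(\sigma_k-\theta)^2 .\tag{14}$$
Our point attains equality. This proves both formulas, and shows that the point is optimal for its labels. If $H$ has no zero column, all nearby feasible points have the same labels. ∎

We record one further fact. Suppose that $\sigma_k>\theta>0$ is a simple singular value. The leading singular vectors, scaled so that $a=\theta b$ and $\theta(1+b^2)=\sigma_k$, satisfy (13). At that point, half the Hessian of the left side of (14) is
$$\begin{pmatrix}(1+b^2)I&2wh^\top-X_k\\(2wh^\top-X_k)^\top&(a^2+\theta^2)I\end{pmatrix}\succ0 .\tag{15}$$
Indeed, $(1+b^2)(a^2+\theta^2)=\sigma_k^2$. The singular values of the off-diagonal block are $|\sigma_k-2\theta|$ and the non-leading singular values of $X_k$, all of which are below $\sigma_k$.

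## Appendix B: Proof of Theorem 1(a) and (b)

Choose one largest entry in each column of $H$ and call it *leading*. Since $\phi(h)=\min_k\sum_{l\ne k}h_l$, a point is d-stationary exactly when (9) holds and, for every such choice,
$$w_k^\top r_j-\theta^2h_{kj}\le\begin{cases}0,&h_{kj}\text{ leading},\\ \beta,&\text{otherwise},\end{cases}\qquad\text{with equality if }h_{kj}>0.\tag{16}$$

**Part (a).** Suppose that some non-leading entry $h_{li}$ is positive. Put $w=w_l$ and $a=a_l$. By (16) and (10),
$$0<\beta\le w^\top r_i\le a\|x_i\|.\tag{17}$$
By (11), there is $j\in J_l$ such that $h=h_{lj}$ satisfies
$$h\,w^\top r_j\ge(w^\top x_j)^2.\tag{18}$$

*Case 1: $h_{lj}$ is leading.* Then $w^\top r_j=\theta^2h$, so (10) and (18) give $a^2+\theta^2\le\theta$. Thus $\theta<1$, and (17) yields $\beta\le\sqrt{\theta(1-\theta)}\,\|x_i\|$.

*Case 2: $h_{lj}$ is not leading.* Let $u=w/a$, $f=ah$ and $g=u^\top r_j$. By (16), $\beta=ag-\theta^2h$, so $g>0$. Define
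$$y=f+g,\qquad t=f/y\in(0,1),\qquad\tau=u^\top x_j/y,\qquad A=a\tau .$$
Then $h=ty\tau/A$, and $\tau\ge1$ by (10). Inequality (18) says that $A\le\sqrt{t(1-t)}$. Also,
$$\beta=\frac y\tau\Big(A(1-t)-\frac{\theta^2t\tau^2}A\Big)\le\frac y\tau\Big(A(1-t)-\frac{\theta^2t}A\Big).\tag{19}$$

We next bound $\|x_j\|$ from below, using the centroid of the leading entry. Write
$$x_j=r_j+fu+z,\qquad z=\sum_{k\ne l}h_{kj}w_k,$$
so that $u^\top z=(\tau-1)y$. The leading entry is at least $h$, so (16) gives $r_j^\top z\ge\theta^2h^2$. Let $r_\perp,z_\perp$ be the components of $r_j,z$ orthogonal to $u$. Since $g\le y$,
$$\|r_\perp+z_\perp\|^2\ge4r_\perp^\top z_\perp\ge4\big(\theta^2h^2-(\tau-1)y^2\big).$$
Using $\tau\ge1$ and $\tau^2-\tau^{-2}\ge4(\tau-1)\tau^{-4}$, we obtain
$$\|x_j\|^2\ge\tau^2y^2+\tau^{-4}\|r_\perp+z_\perp\|^2\ge\frac{y^2}{\tau^2}\Big(1+\frac{4\theta^2t^2}{A^2}\Big).\tag{20}$$

Combining (19) and (20) gives
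$$\frac\beta{\|x_j\|}\le\frac{A(1-t)-\theta^2t/A}{\sqrt{1+4\theta^2t^2/A^2}} .$$
The numerator is positive and increasing in $A$, and the denominator is non-increasing. Raising $A$ to $\sqrt{t(1-t)}$ therefore yields $\beta\le\psi_\theta(t)\|x_j\|$.

Both cases contradict $\beta>\kappa(\theta)\xi$.

**Part (b).** By (a), d-stationary points of (2) are B-stationary for (1), and local minimizers of (2) are local minimizers of (1).

Conversely, let $(\bar W,\bar H)$ be B-stationary. Proposition 1 gives $\|\bar w_k\|\le\kappa(\theta)$, so $\bar w_k^\top r_j\le\kappa(\theta)\xi<\beta$ for all $k,j$. Together with the B-stationarity conditions in Appendix A, this gives (9) and (16).

Suppose also that $(\bar W,\bar H)$ is a local minimizer of (1). For $H\ge0$, let $\hat H$ retain only the leading entries. It is a nearest feasible matrix to $H$, so $\|\hat H-\bar H\|_F\le2\|H-\bar H\|_F$. For $W\ge0$, we have $WH\ge W\hat H\ge0$, and hence
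$$F(W,H)-F(W,\hat H)\ge-2\langle X,W(H-\hat H)\rangle\ge-2\xi\max_k\|w_k\|\,\Phi(H).$$
Near $\bar W$, we have $\xi\max_k\|w_k\|<\beta$. Thus, near $(\bar W,\bar H)$,
$$F(W,H)+2\beta\Phi(H)\ge F(W,\hat H)\ge F(\bar W,\bar H).$$
The last assertion of (b) follows from Proposition 1. ∎

## Appendix C: Proof of Theorem 2(a)

Let $d_k=a_k^2+\theta^2$ and $S_{kj}=\sum_{l\ne k}h_{lj}$. Stationarity in $H$ means
$$w_k^\top r_j\le\theta^2h_{kj}+\beta S_{kj},\qquad\text{with equality if }h_{kj}>0.\tag{21}$$
If $h_{kj},h_{lj}>0$ with $k\ne l$, half the Hessian in these two variables is
$$\begin{pmatrix}d_k&\beta+w_k^\top w_l\\\beta+w_k^\top w_l&d_l\end{pmatrix}.\tag{22}$$
It is positive semidefinite at a blockwise local minimizer, so
$$d_kd_l\ge\beta^2,\qquad d_k+d_l\ge2\beta.\tag{23}$$
Substituting (10) and (21) into (11) gives
$$\sum_{j\in J_k}T_{kj}\ge0,\qquad T_{kj}=(\theta^2-d_k^2)h_{kj}^2+\beta(1-2d_k)h_{kj}S_{kj}-\beta^2S_{kj}^2 .\tag{24}$$
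Let $\mathcal I$ be the set of rows that have a positive entry in a mixed column. Suppose that $\mathcal I\ne\emptyset$ and $\beta>\chi(\theta)$.

*Case 1: $\theta\ge1/2$.* If $k\in\mathcal I$ and $d_k\ge\theta$, then all terms of the sum in (24) are non-positive and one is negative. Hence $d_k<\theta$ on $\mathcal I$. For $\theta\ge1$, this contradicts $d_k\ge\theta^2$. For $\theta<1$, (23) gives $\beta<\theta$, again a contradiction.

*Case 2: $\theta<1/2$.* The inequality $\beta>\chi(\theta)$ implies
$$\beta^2>\theta\big(\theta^2+\tfrac14\big)\ge\theta^2,\qquad4\beta^2>\beta+\theta^2,\qquad\beta>\tfrac14 .$$
By (12) and (23), $d_k\ge\beta^2/(\theta^2+\frac14)>\theta$ on $\mathcal I$.

Sum (24) over $k\in\mathcal I$. We show that every column occurring in this sum makes a negative contribution, which is a contradiction. The whole support of such a column lies in $\mathcal I$. Let $s$ be its size, and drop the index $j$.

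If $s=1$, the contribution is $(\theta^2-d_k^2)h_k^2<0$.

If $s=2$, with support $\{k,l\}$, put $c=\beta^2-\theta^2>0$. By the arithmetic–geometric mean inequality and (23),
$$\begin{aligned}T_k+T_l&=-(d_k^2+c)h_k^2-(d_l^2+c)h_l^2+2\beta(1-d_k-d_l)h_kh_l\\&\le2h_kh_l(\theta^2+\beta-4\beta^2)<0 .\end{aligned}$$

If $s\ge3$, let $P=\sum_{k\ne l}h_kh_l$, so that $0<P\le(s-1)\|h\|^2$. Summing over the support,
$$\sum_k(1-2d_k)h_kS_k\le(1-2\beta)P,\qquad\sum_kS_k^2=(s-1)\|h\|^2+(s-2)P\ge2P .$$
Thus $\sum_kT_k\le\beta(1-4\beta)P<0$. ∎

## Appendix D: Proofs of Theorems 1(c) and 2(b)

Fix $\theta\in(0,1)$. Both $\kappa$ and $\chi$ are continuous on this interval. For NSNCP, it suffices to construct examples with $\|X\|_2\to1$ and $\beta/\xi\to\kappa(\theta)$. For SNCP, we need examples with $\|X\|_2\to1$ for each $0<\beta<\chi(\theta)$.

For SNCP, a stationary point is a blockwise local minimizer if (21) is strict at the zero entries and each column has a positive definite Hessian on its support. Our columns have at most two positive entries, so the second condition reduces to positive definiteness of (22).

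In the first two constructions, we choose $W,H,R\ge0$ and set $X=WH+R$. We use the following device. Suppose that
$$w_k=\sum_{j\text{ mixed}}h_{kj}r_j+se_k,\qquad s>0 .$$
Put $b_k=\sqrt{s\,e_k^\top w_k}/\theta$. Add $m$ *anchor samples*, each with the single coefficient $b_k/\sqrt m$ in row $k$ and with residual $se_k/(b_k\sqrt m)$. Then column $k$ of (9) holds, and $w_k^\top r_j=\theta^2h_{kj}$ at the anchors. Each anchor equals $z_k/\sqrt m$, where
$$z_k=b_kw_k+se_k/b_k .$$
Together, the anchors contribute $z_kz_k^\top$ to $XX^\top$, whatever the value of $m$.

### 1) One sample between two clusters

Take $M=K=2$ and $s=\sqrt{\theta(1-\theta)}$. Use one mixed sample, with coefficients $\eta_1,\eta_2$ and residual $r$. Set $w_k=\eta_kr+se_k$ and add anchors to both rows. As $r,\eta_1,\eta_2\to0$, we have $z_k\to e_k$, and so $\|X\|_2\to1$.

*NSNCP.* For $\varepsilon\downarrow0$, choose
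$$r=(\varepsilon,\varepsilon^2),\qquad\eta_2=\frac{s\varepsilon^2}{\theta^2-\|r\|^2},\qquad\eta_1=\frac{\eta_2}2,\qquad\beta=w_1^\top r-\theta^2\eta_1,\qquad m\ge\varepsilon^{-4}.$$
The equalities in (16) hold, and $\beta=s\varepsilon+O(\varepsilon^2)$. At the zero entries, $w_k^\top r_j=O(\varepsilon^3)<\beta$. The mixed sample is $\varepsilon e_1+O(\varepsilon^2)$, and the anchors have norm $O(\varepsilon^2)$. Hence $\beta/\xi\to\sqrt{\theta(1-\theta)}$.

*SNCP.* Given $0<\beta<\theta$, choose
$$r=(\varepsilon,\varepsilon),\qquad\eta_1=\eta_2=\frac{s\varepsilon}{\theta^2+\beta-2\varepsilon^2},\qquad m=1 .$$
The equalities in (21) hold. At the zero entries, the left side is $O(\varepsilon^2)$ and the right side tends to $\beta s/\theta>0$. Matrix (22) tends to $\left(\begin{smallmatrix}\theta&\beta\\\beta&\theta\end{smallmatrix}\right)\succ0$.

All entries of $W$ are positive. Half the Hessian in all the positive variables tends to a block diagonal matrix, consisting of the last block and two blocks of the form (15). So the point is a strict local minimizer for small $\varepsilon$.

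This settles both theorems for $\theta\ge1/2$, and Theorem 1(c) for $\theta\ge1/8$. From now on, let $\theta<1/2$.

### 2) One shared centroid

Take $M=K=n+1$, with indices $0,\dots,n$. For $k=1,\dots,n$, use one mixed sample with coefficient $\eta$ in row $0$, coefficient $\eta'$ in row $k$, and residual $r_k=ge_0+g'e_k$. Set
$$w_0=\eta\sum_{k=1}^nr_k,\qquad w_k=\eta'r_k+se_k,$$
and add anchors to rows $1,\dots,n$. Then (9) holds, and
$$w_0^\top r_k=\eta(ng^2+g'^2),\qquad w_k^\top r_k=\eta'(g^2+g'^2)+sg'.\tag{25}$$

In both choices below, $g,g',\eta,\eta'$ are positive and of order $n^{-1/2}$, and $s=s_0+O(1/n)$ with $s_0>0$. At every zero entry $h_{lj}$, we then have $w_l^\top r_j=O(1/n)$. Up to errors of norm $O(1/n)$,
$$x_k=g(1+n\eta^2)e_0+(g'+s_0\eta')e_k,\qquad z_k=(\theta+s_0^2/\theta)e_k .\tag{26}$$
The matrix of errors has Frobenius norm $O(n^{-1/2})$. The matrix with columns $(g'+s_0\eta')e_k$ has spectral norm $O(n^{-1/2})$. Therefore
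$$\|X\|_2=\max\big\{\sqrt n\,g(1+n\eta^2),\ \theta+s_0^2/\theta\big\}+O(n^{-1/2}).\tag{27}$$

*NSNCP.* Let $t\in(0,1-\theta)$ maximize $\psi_\theta$. Choose $m=n^2$ and
$$\eta=\sqrt{\frac t{(1-t)n}},\qquad\eta'=\Big(1+\frac1n\Big)\eta,\qquad g=\frac{1-t}{\sqrt n},\qquad g'=\theta\eta',$$
$$s=\theta-\frac{g^2+g'^2}\theta,\qquad\beta=\eta\big((1-t)^2+g'^2-\theta^2\big).$$
The entry $\eta'$ is the unique leading entry of its column, and (25) gives the equalities in (16). The inequalities hold for large $n$ because $\beta$ is of order $n^{-1/2}$.

By (27), $\|X\|_2\to\max\{1,2\theta\}=1$. The anchors have norm $O(1/n)$, so (26) gives $n\xi^2\to1+4\theta^2t/(1-t)$. Hence $\beta/\xi\to\psi_\theta(t)$. Together with the first construction, this proves Theorem 1(c).

*SNCP.* Let $0<\beta<\sqrt{\theta(\theta^2+1/4)}$. Put $\nu=(1/4-\theta^2)/\beta$, $s=\sqrt{\theta(1-\theta)}$ and $m=1$. Choose
$$g'=\frac{\theta^2\nu+\beta}{s\sqrt n},\qquad g=\sqrt{\frac{1/4-g'^2}n},\qquad\eta=\frac{sg'}{\theta^2\nu+\beta-\nu(g^2+g'^2)},\qquad\eta'=\nu\eta .$$
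Then (25) gives the equalities in (21). At the zero entries, the right side of (21) is at least of order $n^{-1/2}$, so the inequality is strict for large $n$.

Since $\sqrt n\,g\to1/2$ and $n\eta^2\to1$, (27) gives $\|X\|_2\to1$. Finally, $\|w_0\|\to1/2$ and $w_0^\top w_k\to0$, so (22) tends to
$$\begin{pmatrix}\theta^2+1/4&\beta\\\beta&\theta\end{pmatrix}\succ0 .$$

### 3) One sample for each pair of clusters

It remains to treat SNCP with $0<\beta<(1+\sqrt{1+16\theta^2})/8$. For such $\beta$, the number $\omega=\sqrt{\theta^2+\beta}$ satisfies $2\beta<\omega<1$.

Let $E$ be the zero-one edge–vertex incidence matrix of the complete graph on $K$ vertices. Take
$$X=I,\qquad H=\eta E^\top,\qquad W=\omega\eta E,\qquad\eta=\sqrt{\frac{1-\omega}{K\omega}}.$$
The entries of $EE^\top E$ equal $K$ on the support of $E$ and $2$ elsewhere. Thus $C=E-\omega\eta^2EE^\top E$ equals $\omega$ on that support and is negative elsewhere.

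Since $RH^\top=\eta C$ and $R^\top W=\omega\eta C$, conditions (9) and (21) hold, with strict inequality at the zero entries. The smaller eigenvalue of (22) is
$$\Big(1-\frac2K\Big)\omega(1-\omega)+\theta^2-\beta,$$
which tends to $\omega-2\beta>0$ as $K\to\infty$. This completes the proof of Theorem 2(b). ∎

## Appendix E: Proof of Theorem 3

**Part (a).** In this part, we use the original variables. By (12), $\|w_k\|\le\sigma/\sqrt{2\mu_w}$. Let $h$ be a mixed column of a d-stationary point, and let $x$ be its sample. Shrinking $h$ does not increase $\phi$, so stationarity along $-h$ gives
$$\mu_h\|h\|^2\le2(Wh)^\top(x-Wh)\le\xi^2/2 .$$
Hence $\|h\|_1\le\xi\sqrt{K/(2\mu_h)}$.

Let $h_l$ be a smallest positive entry. Put $\zeta=(h_l/\|h\|_q)^{q-1}$ if $q<\infty$, and $\zeta=0$ if $q=\infty$. Then
$$\zeta\le2^{-(1-1/q)},\qquad\zeta\|h\|_1\le\|h\|_q .$$
For finite $q$, these follow from $2h_l^q\le\|h\|_q^q$ and $h_l^{q-1}\|h\|_1\le\|h\|_q^q$. Since $v\le1$,
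$$-\phi'(h;-e_l)=\|h\|_1^{v-1}-\zeta\|h\|_q^{v-1}\ge\|h\|_1^{v-1}(1-\zeta^v).$$
The derivative of $F$ in the same direction is at most $2w_l^\top x\le\bar\rho$. Stationarity therefore requires $\rho\|h\|_1^{v-1}(1-\zeta^v)\le\bar\rho$, which contradicts the assumed bound on $\rho$.

**Part (b).** In (8), take $X=2\theta[u_1,u_2]$, where $u_1,u_2\ge0$ are unit vectors with $u_1^\top u_2=1/4$. Global minimizers exist by coercivity. A feasible one would also minimize (1).

By Proposition 1 and (14), separating the samples gives the optimal value $\|X\|_F^2-2\theta^2$. Any other labeling gives at least $\|X\|_F^2-(\sqrt5-1)^2\theta^2$, which is larger. So, up to relabeling, (13) gives $W=\theta[u_1,u_2]$, $H=I$ and $r_1=\theta u_1$.

Now increase $h_{21}$ from zero. The derivative of $F$ is $-2w_2^\top r_1<0$, while that of $\Phi$ is zero because $q>p>1$. This is a contradiction.

**Part (c).** In (8), the hypothesis reads $\|X_k\|_2>\theta$ for $k=1,2$. Set all centroids and rows with index above $2$ to zero. Assign the samples of $X_k$ to row $k$, and let $z$ collect their coefficients together with $w_1,w_2$. Regard the coefficient vector $h\in\mathbb R^2$ of the last sample as a parameter.

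At $h=0$, the function $F$ splits into two rank-one problems. By the Perron–Frobenius theorem and (15), it has a positive critical point in $z$ with a non-singular Hessian. The implicit function theorem gives a continuous branch $z(h)>0$ with $\nabla_zF=0$ for small $h$. Write $W(h)=[w_1,w_2]$ on this branch, and define
$$c(h)=W(h)^\top\big(x-W(h)h\big)-\theta^2h .$$
Then $c(0)>0$. We seek $h>0$ with $\beta\nabla\phi(h)=c(h)$.

For $q<\infty$, both partial derivatives of $\phi$ are positive at $(1,s)$ with $s>0$, because $v>1$. Their ratio
$$\pi(s)=\partial_1\phi(1,s)/\partial_2\phi(1,s)$$
tends to $0$ as $s\to0$, and to $\infty$ as $s\to\infty$ by symmetry. So there are $0<s_-<s_+$ with
$$\pi(s_-)<c_1(0)/c_2(0)<\pi(s_+).\tag{28}$$

For $q=\infty$, we have $\pi(s)=1-(1+s)^{1-v}$ on $(0,1)$. Take $M=1$ and $X=[x_1,x_2,x]$, so that $c_1(0)/c_2(0)=\sqrt{(x_1-\theta)/(x_2-\theta)}$. If $x_1$ is close enough to $\theta$, then (28) holds with $s_+<1$.

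Put $h=(u/\beta)^{1/(v-1)}(1,s)$. By homogeneity, the equation to be solved becomes
$$\pi(s)-c_1(h)/c_2(h)=0,\qquad u\,\partial_2\phi(1,s)-c_2(h)=0.\tag{29}$$
Choose $0<u_-<u_+$ such that $u_-\partial_2\phi(1,s)<c_2(0)<u_+\partial_2\phi(1,s)$ on $[s_-,s_+]$. As $\beta\to\infty$, we have $h\to0$ uniformly on $[s_-,s_+]\times[u_-,u_+]$. For all large $\beta$, the first function in (29) therefore has opposite signs on the sides $s=s_\pm$, and the second has opposite signs on the sides $u=u_\pm$. By the Poincaré–Miranda theorem, the two functions have a common zero in the rectangle.

It remains to check the zero entries of $H$. There, stationarity requires $w_k^\top r_j\le\beta\|h_j\|_1^{v-1}$. This is immediate for $k>2$. For $k\le2$, it holds for large $\beta$, because the columns belonging to $X_1,X_2$ stay bounded away from zero. The point is thus d-stationary, and its last column is mixed.

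In the limit, that column is zero while $W(0)^\top x>0$. So the limit is not B-stationary. ∎
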